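# On the Minimax Optimality of Sampling Control in Stable Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for stochastic approximation assume the stability of either a deterministic recursion or a differential equation. They do not say how many measurements a stable problem requires. We give matching upper and lower bounds under each hypothesis, for sub-Gaussian noise of level $\sigma$ in a fixed dimension $d$.

If the fixed-stepsize Robbins-Monro recursion reaches a neighborhood of the root in $N$ steps despite errors of size $\epsilon$, sampling control uses of order $N(1+\sigma^2\epsilon^{-2}\log N)$ samples. For $d\ge5$, large $N$ and a stepsize of order $1/(N\epsilon)$, we prove that no sequential procedure improves this order in the worst case.

If the mean field is $\beta$-Hölder and its differential equation is globally asymptotically stable, we prove for $d\ge4$ and $\sigma>0$ that the minimax residual after $n$ samples has order $(\log n/n)^{\beta/(2\beta+d-1)}$. A sampling-controlled bisection attains this rate.

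## 1 Introduction

Stochastic approximation seeks a zero of a vector field $h$ whose values can only be measured with random error [17]. The usual convergence theory assumes that the equation $\dot x=h(x)$ is globally asymptotically stable, and removes the noise by decreasing the stepsize [10, 12]. Dupuis and Simha [6] keep the stepsize fixed and average many samples before each step. They assume that the deterministic recursion tolerates small errors, and prove almost sure convergence when the sample size outgrows the logarithm of the iteration number. They also express the belief that this logarithm cannot be reduced.

Behind that belief lies a broader question: is sampling control an efficient use of measurements? It appears wasteful. It estimates every input to full accuracy, discards the estimate after one step, and pays a logarithm to make all the estimates correct at once. A procedure that pools its data, or samples sequentially and retraces doubtful steps, might do much better. Pooling does help in convex problems [14], and backtracking removes the logarithm from noisy binary search [7].

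Existing optimality results use more structure than stability. They concern behavior near the root [16], convexity [14], contractions [13], or a single variable [18]. Pasupathy, Glynn, Ghosh and Hashemi [15] relate the sampling schedule of a given recursion to its efficiency. For exact evaluations and no stability requirement, the complexity of finding a Brouwer fixed point is known [4, 5, 9]. A logarithmic price for noise is known for Boolean problems such as counting [7, 8]. To our knowledge, matching bounds have not been obtained under either of the two stability hypotheses above.

Our main contribution is a pair of lower bounds that hold for all sequential procedures. The first shows that, for $d\ge5$ and a suitable stepsize, the sampling-controlled Robbins-Monro recursion is minimax optimal under the hypothesis of [6], including the logarithm. The second gives the minimax cost for smooth, globally asymptotically stable fields when $d\ge4$. That cost is attained by a bisection that makes no use of the convergence of the flow. In both proofs a main difficulty is to hide the root while making every trajectory converge to it.

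Section 2 describes the two procedures. Section 3 states and discusses the results, Section 4 gives consequences, and Section 5 concludes. The proofs are in the Appendix.

## 2 Two Sampling-controlled Procedures

Let $D=[0,1]^d$ and let $\Pi$ be the Euclidean projection onto $D$. A measurement at $x\in D$ is a random vector in $\mathbb R^p$ with mean $Y(x)$. The field of interest is $h(x)=g(Y(x))$, where $g:\mathbb R^p\to\mathbb R^d$ is known. If $\bar Y^L(x)$ is the average of $L$ fresh measurements, then $g(\bar Y^L(x))$ is a possibly biased estimate of $h(x)$.

The first procedure is the recursion of [6],

$$X^{(n+1)}=\Pi\left(X^{(n)}+a\,g(\bar Y^L(X^{(n)}))\right).\tag{1}$$

The second applies sampling control to bisection by topological degree, in the manner of [4]. Divide $D$ into $m^d$ equal cells, where $m$ is a power of two. On each cell let $\hat h$ be the tensor-product polynomial of a fixed degree that interpolates $g(\bar Y^L(\cdot))$ at equally spaced nodes. Adjacent cells share their boundary nodes, so $\hat h$ is continuous. A node is sampled only when it is first needed. Put

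$$\phi(x)=x-\Pi(x+\hat h(x)).\tag{2}$$

Start with the cube $D$. Split the current cube into $2^d$ equal cubes and examine $\phi$ on their boundaries. If $\phi$ has a zero there, return it. Otherwise keep a subcube on which $\phi$ has nonzero degree. On reaching a single cell, return a zero of $\phi$ in that cell.

## 3 Optimality

### 3.1 Definitions

- A *procedure* chooses query points in $D$ sequentially, receives one measurement per query, and eventually returns a point $\hat X\in D$. It may randomize and use its entire history. It knows all the parameters below, but not $Y$ or $x^*$.
- Its *cost* on a family of problems is the largest expected number of measurements. Computation is not counted.
- The *Gaussian model* has $p=d$, $g(y)=y$ and independent $\mathcal N(0,\sigma^2I)$ errors. We allow $\sigma=0$.
- The positive constants $c,C$ depend only on $d,p,\beta$ and may change from line to line. We write $[m]=\{1,\dots,m\}$.

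### 3.2 Assumptions and Results

**Assumptions:**

*A1. Sub-Gaussian noise.* Given the past, the error $\xi$ of a measurement satisfies $E\exp\langle\alpha,\xi\rangle\le\exp(\sigma^2|\alpha|^2/2)$ for all $\alpha$.

*A2. Continuity of $g$.* The function $g$ has Lipschitz constant at most one.

*A3. Stability of the recursion,* with parameters $(a,N,\epsilon,\delta)$. There is a point $x^*$ such that every sequence
$$z^{(n+1)}=\Pi\left(z^{(n)}+a(h(z^{(n)})+e_n)\right),\qquad z^{(0)}\in D,\quad|e_n|\le\epsilon,$$
satisfies $|z^{(n)}-x^*|\le\delta$ for all $n\ge N$.

*A4. Stability of the differential equation.* The equation $\dot x=h(x)$ leaves $D$ forward invariant and has an asymptotically stable equilibrium $x^*$ that attracts all of $D$.

*A5. Smoothness,* with parameter $\beta>0$. Let $k=\lceil\beta\rceil-1$. The derivatives of $h$ of orders $0,\dots,k$ are bounded by one. Those of order $k$ are Hölder continuous with exponent $\beta-k$ and constant one.

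**THEOREM 1:**

(i) Under A1–A3 with $N\ge2$, recursion (1) with $L=\lceil1+C\sigma^2\epsilon^{-2}\log N\rceil$ satisfies $P[|X^{(N)}-x^*|\le\delta]\ge3/4$.

(ii) Let $d\ge5$, $0<\delta\le1/10$, $N\ge C/\delta$ and $\epsilon>0$. Let $a=a_0/(N\epsilon)$, for a suitable constant $a_0=a_0(d)$. There is a finite family of $C^\infty$ fields satisfying A3, A4 and $a\,\mathrm{Lip}(h)\le1$ with the following property. In the Gaussian model, any procedure with $P[|\hat X-x^*|\le\delta]\ge3/4$ throughout the family has cost at least
$$cN\left(1+\frac{\sigma^2}{\epsilon^2}\log N\right).$$

**PROOF:** (See Appendix).

**THEOREM 2:** Put
$$n(\epsilon)=\epsilon^{-(d-1)/\beta}\left(1+\frac{\sigma^2}{\epsilon^2}\log\frac1\epsilon\right).$$

(i) Let $d\ge2$ and $0<\epsilon\le1/2$. Under A1, A2, A4 and A5, sampling-controlled bisection visits at most $C\epsilon^{-(d-1)/\beta}$ points, takes at most $Cn(\epsilon)$ measurements, and achieves $P[|h(\hat X)|\le\epsilon]\ge1-\epsilon^2$.

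(ii) Let $d\ge4$ and $0<\epsilon\le c$. There is a finite family of $C^\infty$ fields satisfying A4 and A5 with the following property. In the Gaussian model, any procedure with $P[|h(\hat X)|\le\epsilon]\ge3/4$ throughout the family has cost at least $cn(\epsilon)$.

**PROOF:** (See Appendix).

### 3.3 Discussion

The upper bounds are elementary, and Theorem 1(i) is the finite-horizon form of the argument in [6]. The substance of both theorems is in part (ii). We describe the constructions informally.

Following [9], we place the root at the end of a hidden channel. A single recognizable channel would not force a logarithm, because a procedure can notice that it has left the channel and turn back. Theorem 1 therefore surrounds the true channel by decoys. Each decoy lies in an attracting two-dimensional sheet with no zero, so planar topology forces trajectories to leave it quickly. The true sheet is distinguished only by the *absence* of a narrow feature. A wrong turn at any of about $N$ switches is then hard to detect.

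For Theorem 2 the channel must fill the cube without creating a recurrent trajectory. We draw it on a periodic hypersurface that the surrounding flow crosses only once. This hypersurface has the connectivity of the $d$-dimensional grid. When $d\ge4$, curves on it can pass one another without meeting.

These are worst-case bounds at a prescribed accuracy. They do not assert that every almost surely convergent scheme needs logarithmic sample sizes on each fixed problem. Theorem 1(ii) is proved for the stated stepsize, which suffices to rule out a better bound in terms of $N,\epsilon,\delta,\sigma$ alone.

## 4 Applications

### 4.1 The Minimax Rate under Global Stability

Fix $d\ge4$ and $\sigma>0$ in the Gaussian model. Taking the infimum over procedures with $n$ measurements, we have for large $n$

$$\inf\ \sup_{h\text{ satisfying A4, A5}}E|h(\hat X)|\ \asymp\ \left(\frac{\log n}{n}\right)^{\beta/(2\beta+d-1)}.\tag{3}$$

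Indeed, Theorem 2(i) gives an expected residual of at most $\epsilon+C\epsilon^2$ when $n\ge Cn(\epsilon)$. Part (ii) gives a worst-case expected residual of at least $\epsilon/4$ when $n<cn(\epsilon)$. Solving for $\epsilon$ yields (3).

For Lipschitz fields the rate is $(\log n/n)^{1/(d+1)}$. No stepsize rule or averaging scheme improves it uniformly over globally stable problems.

### 4.2 Frequent versus Infrequent Iteration

A procedure that visits few distinct points can be simulated with that many exact evaluations, by adding artificial noise. The case $\sigma=0$ of the lower bounds therefore bounds the number of distinct points, however many samples are taken at each.

It follows that, in the settings of Theorems 1(ii) and 2(ii), sampling control minimizes the number of parameter settings and the number of measurements simultaneously, up to constants. More frequent iteration with smaller samples gains nothing in the worst case.

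## 5 Conclusions

We have shown that the repeated sampling proposed in [6], with its logarithm, is minimax optimal for two classes of stable problems. We have not proved the lower bound of Theorem 1 for $d\le4$, or that of Theorem 2 for $d=2,3$. The exact cost when A3 and A5 are imposed together also remains to be determined.

## References

[1] S. Aaronson, "Lower Bounds for Local Search by Quantum Arguments", *SIAM J. Computing*, Vol. 35, 2006.

[2] M. Alekhnovich and A. Razborov, "Lower Bounds for Polynomial Calculus: Non-Binomial Case", *Proc. FOCS*, 2001.

[3] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[4] X. Chen and X. Deng, "Matching Algorithmic Bounds for Finding a Brouwer Fixed Point", *J. ACM*, Vol. 55, 2008.

[5] X. Chen and S.-H. Teng, "Paths Beyond Local Search: A Nearly Tight Bound for Randomized Fixed-Point Computation", arXiv:cs/0702088, 2007.

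[6] P. Dupuis and R. Simha, "On Sampling-controlled Stochastic Approximation", *IEEE Trans. Automatic Control*, Vol. 36, 1991.

[7] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with Noisy Information", *SIAM J. Computing*, Vol. 23, 1994.

[8] Y. Gu, X. Li and Y. Xu, "Tight Bounds for Noisy Computation of High-Influence Functions, Connectivity, and Threshold", arXiv:2502.04632, 2025.

[9] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential Lower Bounds for Finding Brouwer Fixed Points", *J. Complexity*, Vol. 5, 1989.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[11] T. M. Liggett, *Interacting Particle Systems*, Springer, 1985, Chapter VIII.

[12] L. Ljung, "Analysis of Recursive Stochastic Algorithms", *IEEE Trans. Automatic Control*, Vol. 22, 1977.

[13] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan, "Optimal Variance-reduced Stochastic Approximation in Banach Spaces", arXiv:2201.08518, 2022.

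[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] R. Pasupathy, P. Glynn, S. Ghosh and F. S. Hashemi, "On Sampling Rates in Simulation-based Recursions", *SIAM J. Optimization*, Vol. 28, 2018.

[16] B. T. Polyak and A. B. Juditsky, "Acceleration of Stochastic Approximation by Averaging", *SIAM J. Control and Optimization*, Vol. 30, 1992.

[17] H. Robbins and S. Monro, "A Stochastic Approximation Method", *Ann. Math. Statist.*, Vol. 22, 1951.

[18] Y. Yu, M. Banerjee and Y. Ritov, "The Root Finding Problem Revisited: Beyond the Robbins-Monro Procedure", arXiv:2508.17591, 2025.

## Appendix

Notation introduced inside a proof is local to that proof.

### A. Upper bounds and preliminaries

A coordinatewise Chernoff bound, with A1 and A2, gives

$$P\left[|g(\bar Y^L(x))-h(x)|>t\right]\le2p\exp\left(-\frac{Lt^2}{2p\sigma^2}\right).\tag{4}$$

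**PROOF OF THEOREM 1(i):** By (4), all $N$ estimation errors are at most $\epsilon$ with probability at least $3/4$. Apply A3. □

**PROOF OF THEOREM 2(i):** Use polynomials of degree $\lceil\beta\rceil$ in each variable. The map $\phi$ in (2) is the identity minus a continuous self-map of $D$. It therefore has degree one unless it vanishes on $\partial D$. By additivity of the degree, bisection returns a zero $\hat X$. It examines at most $C\sum_j(m2^{-j})^{d-1}\le Cm^{d-1}$ cells.

On an examined cell, $|\hat h-h|$ is at most $Cm^{-\beta}$ plus $C$ times the largest error at a node. Take $m\asymp\epsilon^{-1/\beta}$ and $L\asymp1+\sigma^2\epsilon^{-2}\log(1/\epsilon)$, with large constants. By (4), $|\hat h-h|\le\epsilon$ on all examined cells with probability at least $1-\epsilon^2$.

Now $\hat h(\hat X)$ lies in the normal cone of $D$ at $\hat X$, while $h(\hat X)$ lies in the tangent cone by A4. Their inner product is nonpositive, so $|h(\hat X)|\le|h(\hat X)-\hat h(\hat X)|\le\epsilon$. □

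The fields in both lower bounds will satisfy $|h|\le C_1\epsilon$. Put
$$\gamma=2C_1\epsilon/\sigma,\qquad\eta=1/100,\qquad v=\lfloor\eta^2/\gamma^2\rfloor,$$
with $v=0$ if $\sigma=0$. We count a procedure's random seed among its observations and use two standard facts.

**(F1)** Truncating a procedure at ten times its cost leaves success probability at least $0.65$. It thus suffices to treat procedures with a fixed number $n$ of queries and this success probability. A lower bound for $\sigma=0$ holds for every $\sigma$, so the two terms of each bound may be proved separately.

**(F2)** Suppose two sequential Gaussian experiments have means bounded by $C_1\epsilon$ that agree outside a set $Z$. Their relative entropy is at most $\gamma^2/2$ times the expected number of answered queries in $Z$ under the first experiment. If at most $2v$ such queries are answered, Pinsker's inequality bounds their total variation distance by $\eta$.

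### B. Proof of Theorem 1(ii)

We take $d=5$. Each additional coordinate is given the independent equation $\dot x_j=-\tanh x_j$, which affects none of the estimates.

**Step 1: Random tracks.** Let $T$ be a large multiple of three. Place a particle at each point of $\{-T-2,\dots,T+2\}^3$. At step $j\in[T]$, use the direction $k=1+(j\bmod3)$. Pair the sites $p,p+e_k$ whenever $p_k\equiv\lfloor j/3\rfloor\pmod2$. Each pair has an independent fair *switch* that decides whether its two particles are exchanged.

The particle starting at the origin is the *true* particle, with index $0$. Every other particle $i$ is a *decoy* and receives an independent uniform label $W_i\in\{3,\dots,T+2\}$. Finally choose $t^*$ uniformly from $\{2T,3T\}$. The switches, the labels and $t^*$ form an *instance*.

Interpolate the motions by smooth curves $y_i(t)$, performing step $j$ during $j+2\le t\le j+3$. Exchanged particles pass on opposite sides of a fixed thin ellipse. The curves stay at least $1/2$ apart, have bounded derivatives, and are constant outside $[3,T+3]$.

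**Step 2: The field.** Use coordinates $(t,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^3$ on the cube $Q=[-3,4T-3]\times[-2T,2T]^4$. Let $\theta$ be smooth and zero on $(-\infty,-1]$, with $\theta(w)+\theta(-w)=1$ and $\theta'>0$ on $(-1,1)$. Put
$$R(s)=(-\cos2\pi s,\ \sin2\pi s),\qquad\lambda(t)=\theta(t^*-t).$$
Define planar fields by
$$F_0(t,w)=(1-\lambda(t))(-1,0)+\lambda(t)R(\theta(w)),$$
$$F_i(t,w)=R\big(\theta(w)\,\theta(W_i-w)\,\theta(t-2)\,\theta(T+5-t)\big),\qquad i\ne0.$$
For $3\le t\le T+3$, the fields $F_i$ and $F_0$ differ only where $|w-W_i|<1$.

Let $r=1/20$ and choose smooth, radially nonincreasing cutoffs $\rho,\tilde\rho$. The first equals one on $|u|\le r$ and is supported in $|u|<2r$. The second equals one on $|u|\le2r$ and is supported in $|u|<3r$. Where $u=y-y_i(t)$ satisfies $|u|<3r$, define $\psi$ by

$$(\dot t,\dot w)=(1-\rho(u))(-1,0)+\rho(u)F_i(t,w),\qquad\dot y=\tilde\rho(u)\big(y_i'(t)\dot t-u\big).\tag{5}$$

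Elsewhere put $\psi=(-1,0,0)$.

We modify the field for $t\le0$, writing $z=(w,y)$. As $t$ decreases from $0$ to $-1$, change $\dot z$ by a smooth convex interpolation to $-z/\sqrt{1+|z|^2}$, and keep that value for smaller $t$. As $t$ decreases from $-2$ to $-3$, change $\dot t$ in the same way to $1$.

The resulting field has derivatives bounded independently of $T$. It is inward or tangent on $\partial Q$.

**Step 3: Stability.** Call a Lipschitz curve in $Q$ a *pseudo-orbit* if $|\dot x-\psi(x)|\le\epsilon_0$ almost everywhere, where $\epsilon_0$ is a sufficiently small constant. We claim that every pseudo-orbit stays within distance $C$ of $(t^*,0,0)$ after time $CT$.

Near the true track, (5) reads
$$\dot t=-1+2\rho(u)\lambda(t)\sin^2\pi\theta(w),\qquad\dot w=\rho(u)\lambda(t)\sin2\pi\theta(w).$$
Let $\mathcal K$ be the set near this track where each of $\rho(u)$, $\lambda(t)$ and $\sin^2\pi\theta(w)$ is at least $1/4$. On $\mathcal K$, including its part in $t\le0$, the flow contracts $|u|$ and $|w|$ at a fixed exponential rate. On the face $\lambda=1/4$ we have $\dot t\le-1/2$. Pseudo-orbits therefore cannot leave $\mathcal K$.

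After a bounded time in $\mathcal K$ they satisfy $|u|+|w|\le C\epsilon_0$ and $\dot t=2\lambda(t)-1+O(\epsilon_0)$. The claim follows for pseudo-orbits that start in $\mathcal K$. Exact orbits there converge to $(t^*,0,0)$, where the Jacobian is diagonal and negative.

Now consider a pseudo-orbit that has not entered $\mathcal K$. While $t\ge-2$ it has $\dot t\le-1/3$, unless it is in a decoy slab $\{|y-y_i(t)|\le2r\}$ with $t\ge1$. In such a slab $\dot u=-u+O(\epsilon_0)$, so it stays in the slab until $t=0$. After a bounded time $\rho(u)=1$, and its projection $x(\cdot)$ to the $(t,w)$ plane is a pseudo-orbit of $F_i$.

This planar curve satisfies

$$|x(s)-x(s')|>\epsilon_0\quad\text{whenever }|s-s'|\ge1.\tag{6}$$

Otherwise, close the curve by adding a drift of size at most $\epsilon_0$, and mollify it. This gives a smooth closed curve with $|\dot x-F_i(x)|<1/2$. As $|F_i|=1$, its tangent is always within $30^\circ$ of $F_i$. A shortest subarc with equal endpoints is a simple loop with at most one corner, of angle less than $60^\circ$. By the theorem of turning tangents, $F_i$ has winding number $\pm1$ on this loop. That is impossible, because $F_i$ has no zero in the plane.

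The set where $F_i\ne(-1,0)$ lies within bounded distance of the perimeter of a rectangle with sides $O(T)$. It is covered by $CT$ sets of diameter $\epsilon_0$, so by (6) the curve spends time at most $CT$ there. At other times $\dot t\le-1/3$. Hence it reaches $t=0$ within time $CT$.

Thus, unless it enters $\mathcal K$, every pseudo-orbit reaches $t\le-1$ within time $CT$ and stays there. In that region $|z|$ decreases at a fixed positive speed until the pseudo-orbit enters $\mathcal K$. This proves the claim, and also global asymptotic stability.

Exact orbits stay in $Q$ and projection is nonexpansive. A projected step of size $a'$ with error $e$ therefore differs from $x+a'\psi(x)$ by at most $a'|e|+Ca'^2$. If $|e|\le\epsilon_0/2$ and $a'$ is small, the polygon through the iterates is a pseudo-orbit.

Rescale $Q$ to $D$, and let $h$ be $2\epsilon/\epsilon_0$ times $\psi$ at the corresponding point. The stepsize $a=a_0/(N\epsilon)$ becomes $a'=8a_0T/(N\epsilon_0)$. Choose $a_0$ so that $Na'\ge CT$. Then choose $T\asymp N$, with a small constant, so that $a'$ is small. Since $N\ge C/\delta$, we obtain A3, A4 and $a\,\mathrm{Lip}(h)\le1$.

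**Step 4: Estimates for the tracks.** None of the particles considered below can reach the boundary of the lattice. Given the positions of two distinct particles,

$$P[\text{they are paired at the }k\text{th following step}]\le Ck^{-3/2}.\tag{7}$$

To see this, let $\mu(p)$ be the probability that one of the two occupies $p$. As in the negative correlation inequality for exclusion processes [11], we have $P[\text{they occupy }\{p,q\}]\le\mu(p)\mu(q)$. This holds initially. A fair switch involving exactly one of $p,q$ averages two such inequalities. A switch of $p$ with $q$ fixes the left side and cannot decrease the right side.

In each direction, the midpoint of a single particle's pair performs a simple random walk, independently of the other directions. Hence $\max\mu\le Ck^{-3/2}$. Summing over pairs proves (7).

Let $i(j)$ be the partner of the true particle at step $j$. By (7) and the independence of the labels, the expected number of pairs $(j,j')$ with $W_{i(j)}=W_{i(j')}$ is at most $CT$. Call $j$ *good* if at most $K$ steps have the same partner label as $j$. The expected number of steps that are not good is at most $CT/K$.

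Take a random instance $B$. Independently choose $j_1$ uniformly in the first third of $[T]$ and $j_2$ uniformly in the last third. Reverse the switch used by the true particle at step $j_1$. Then reverse the switch it now uses at step $j_2$. Call the result $A$.

Each reversal is a measure-preserving involution. Thus $A$ has the original distribution and is independent of $(j_1,j_2)$. Let $p(A)$ be the final site of its true particle. We show that

$$E\sum_pP[p(A)=p\mid B]^2\le CT^{-3/2}.\tag{8}$$

The left side is the probability that two paths in the same $B$, with independent choices $(j_1,j_2)$ and $(j_1',j_2')$, end together. The paths can separate or merge only at a step where exactly one of them disobeys its switch. To merge, they must be paired at that step.

If they begin the first or last third together, then (7) shows that they end it together with probability at most $CE(1+|j_k-j_k'|)^{-3/2}\le C/T$. Ending both of these thirds together therefore has probability at most $C/T^2$.

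If they are apart after the first third, they must be paired at $j_2$ or at $j_2'$. At the earlier of these steps this has probability at most $CT^{-3/2}$, by (7). If they are not paired then, they use different fair switches, and disobedience does not alter their joint transition law. So (7) gives the same bound at the later step. This proves (8).

**Step 5: The information bound.** The *end zone* of a site $p$ is $\{t>T+3,\ |y-p|<3r\}$. End zones are disjoint. Stop the procedure just before answering its $(v+1)$th query in the end zone of $p(A)$. Let $\mathcal E$ be the event that this stop occurs.

The two values of $t^*$ give fields that differ only in that zone. Their roots are $1/4>2\delta$ apart in $D$. When the procedure runs on $A$, (F1) and (F2) therefore give
$$0.65\le P[\mathcal E]+(1+\eta)/2.$$

Fix $K$ so that $j_1$ and $j_2$ are both good for $A$ with probability at least $0.99$, and condition on this event. Let $P_A$ and $P_B$ be the joint laws of $(A,B,j_1,j_2)$ and the stopped observations, when the answers come from $A$ and $B$ respectively. Then $P_A[\mathcal E]\ge1/10$.

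A complete run on $B$ makes more than $v$ queries in at most $n/(v+1)$ end zones. Before the conditioning, this run is independent of $(j_1,j_2)$ given $B$. The Cauchy-Schwarz inequality and (8) give

$$P_B[\mathcal E]\le C\sqrt{n/(v+1)}\;T^{-3/4}.\tag{9}$$

For the instance $A$, let $Z_j$ be the union of the layer $j+2\le t\le j+3$, the strip $|w-W_{i(j)}|<1$, and the end zone reached by $i(j)$. A given point lies in $Z_j$ for at most $3K+2$ good steps $j$.

Only the particles $0,i(j_1),i(j_2)$ move differently in $A$ and $B$. Outside the two altered layers they occupy the same tracks, in a different order. The two fields therefore agree outside $Z_{j_1}\cup Z_{j_2}$ and the end zone of $p(A)$.

Before the conditioning, the run on $A$ is independent of $(j_1,j_2)$. Its expected number of queries in $Z_{j_1}\cup Z_{j_2}$ under $P_A$ is thus at most $Cn/T$. For $\sigma>0$, (F2) yields

$$\mathrm{KL}(P_A\|P_B)\le\eta^2/2+C\gamma^2n/T.\tag{10}$$

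Suppose $n\le c\gamma^{-2}T\log T$. Then (9) is at most $T^{-1/5}$ for large $T$. Applying the data-processing inequality to $\mathcal E$ gives
$$\mathrm{KL}(P_A\|P_B)\ge\tfrac1{50}\log T-\log2.$$
This contradicts (10) when $c$ is small.

For $\sigma=0$, the stopped runs coincide unless a query falls in $Z_{j_1}\cup Z_{j_2}$. Hence $1/10\le Cn/T+C\sqrt n\,T^{-3/4}$, which forces $n\ge cT$. Since $T\asymp N$, the theorem follows from (F1). □

### C. Two lemmas

The *lane graph* has vertices $(c,l)\in\mathbb Z^d\times\{0,\dots,7\}$, where $c$ is the position and $l$ is the lane. Distinct vertices are adjacent when $\|c-c'\|_1\le1$. A *route* is a directed simple path in $[m]^d\times[7]$ that starts at $((1,\dots,1),7)$.

**LEMMA 1:** For $d\ge4$ there are constants $C_0,c_0>0$ such that each route determines a smooth field $\psi$ on $Q=[-C_0,m+C_0]^d$ with these properties.

(a) Its derivatives of each order are bounded independently of $m$ and the route.

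(b) For fixed $m$, the value $\psi(x)$ depends only on the directed edges of the route within distance $C_0$ of $x$.

(c) Its flow preserves $Q$ and has a globally asymptotically stable equilibrium.

(d) We have $|\psi(x)|\ge c_0$ whenever $x$ is farther than $C_0$ from the end of the route.

**PROOF:** *Drawing the route.* Let
$$f(x)=\cos2\pi x_1+\cos2\pi x_2+\cos2\pi x_3,\qquad\Sigma=f^{-1}(0).$$
The critical values of $f$ are $\pm1,\pm3$, so $\Sigma$ is a smooth periodic hypersurface. It is invariant under translation along $e_d$, which we call vertical.

The hypersurface is connected. Indeed, in each cube of the half-integer grid of $\mathbb R^3$, the substitution $c_j=\cos2\pi x_j$ identifies the zero set with the hexagon $\{c_1+c_2+c_3=0\}\cap[-1,1]^3$. This hexagon meets all six faces.

Draw the lane graph periodically in $\Sigma$, with small disjoint balls for its vertices and disjoint smooth arcs for its edges. This is possible by general position, because $\Sigma/\mathbb Z^d$ is compact of dimension at least three and there are finitely many edge types. In each ball fix a smooth connecting arc for every pair of incident edges. Draw the vertical lines of lane $0$ first, as straight lines.

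Extend the route backward along the vertical line of lane $0$ above its starting position. It becomes a smooth simple curve in $\Sigma$ that descends from $x_d=+\infty$. Parametrize it by arclength $\xi\in(-\infty,0]$.

The curve is assembled from finitely many shapes, so it has a tubular neighborhood of uniform size. For a small constant $\varsigma<1/12$, introduce coordinates $(\xi,u,s)$ as follows. Move from the curve within $\Sigma$ by the normal vector $\varsigma u$, expressed in a parallel orthonormal frame. Then follow the gradient line of $f$ to the level $f=\varsigma s$. These are coordinates on the tube
$$\mathcal T=\{\xi\le0,\ |u|\le2,\ |s|\le3\}.$$

*The field.* Outside $\mathcal T$ use
$$B=\vartheta\nabla f+\zeta(f)e_d.$$
Here $\vartheta>0$ is a smooth periodic function of $x_1,x_2,x_3$ that equals $\varsigma/|\nabla f|^2$ on $|f|\le1/4$. The smooth function $\zeta\ge0$ vanishes on $[-1/4,1/4]$ and equals one outside $[-1/2,1/2]$. Thus $B=\partial_s$ in tube coordinates. Along $B$, the function $f$ is nondecreasing and $f+x_d$ increases at a rate bounded away from zero.

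Write $r^2=|u|^2+s^2$, and choose smooth functions with values in $[0,1]$ as follows.

- $\rho(|u|,s)$ equals one for $|u|\le1,\ |s|\le2$, and is supported in $|u|<2,\ |s|<3$.
- $\lambda(\xi)$ equals one for $\xi\le-1$ and vanishes near $0$.
- $\kappa(r)$ equals one for $r\le1/4$ and is supported in $r<1/2$.
- $\mu(\xi)$ equals one for $\xi\le-3$, vanishes for $\xi\ge-2$, and has negative derivative in between.

With $\varrho=\rho\lambda$, define the field in $\mathcal T$ by

$$\dot u=-\varrho u,\qquad\dot s=1-\varrho+\varrho s(s-1),\qquad\dot\xi=-\varrho+2\mu\kappa.\tag{11}$$

This agrees with $B$ near $\partial\mathcal T$. It is invariant under rotations of $u$, and independent of $\xi$ for $\xi\le-3$. Hence it depends only on the nearby part of the route.

Take $C_0$ to be a large integer. Near the top of $Q$, the field depends only on $y=(x_1,\dots,x_{d-1})$. Let $K=\{r\le1/2\}$ in this horizontal section, and let $y_0$ be its center. The vertical velocity is nonnegative off $K$ and equals $1-2\kappa$ on $K$. Put
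$$Z(y)=\frac{y_0-y}{\sqrt{1+|y_0-y|^2}}.$$
In the coordinates on $K$, the field $y_0-y$ is $-(u,s)+O(\varsigma r^2)$. So $Z$ contracts $r$ exponentially on $K$ when $\varsigma$ is small.

Modify the field on the top three unit intervals of $x_d$, in increasing order. On the first, interpolate convexly to $(Z,1-2\kappa)$ with a smooth nondecreasing weight $\chi(x_d)$. On the second, keep this field. On the third, interpolate to $(Z,-1)$.

This defines $\psi$, and (a) and (b) hold. The lateral faces of $Q$ lie at integer coordinates, where $B$ is tangent and $Z$ is inward. The vertical velocity is nonnegative on the bottom face and negative on the top face. Thus $Q$ is invariant.

*Convergence.* Let $\mathcal K=\{r\le1/2,\ \xi\le-1\}\cap Q$. There $r$ decays exponentially, and $\dot\xi=-1$ on the face $\xi=-1$. So $\mathcal K$ is forward invariant. Every orbit in $\mathcal K$ eventually obeys $\dot\xi=2\mu(\xi)-1$ and converges to the point $r=0,\ \mu=1/2$. The Jacobian there is $\mathrm{diag}(2\mu',-1,\dots,-1)$, so this equilibrium is asymptotically stable.

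Suppose an orbit never enters $\mathcal K$. If it reaches a height with $\chi>0$, it rises into the second interval and cannot descend below that interval. From then on $\dot y=Z(y)$, which carries it into $\mathcal K$, a contradiction.

The orbit therefore obeys the unmodified equations. While it is in $\mathcal T$, (11) gives $\dot\xi=-\varrho$ and $\dot s\ge1-\frac54\varrho$. Hence $s-\frac54\xi$ increases at rate at least one, and the orbit must leave the tube. It can leave only through $s=3$. Afterward $f>3\varsigma$ is nondecreasing, so it never returns.

The orbit thus follows $B$ from some time on. This is impossible, because $f+x_d$ is bounded on $Q$. This proves (c).

Below the top three intervals, the field on a unit cube is one of finitely many functions, up to translation. By (c), those occurring away from the end of the route have no zero. This gives (d) there.

In the first interval, off $K$, the vertical velocity is at least $\chi$ and the field differs from the unmodified one by at most $C\chi$. Its norm is therefore bounded below. In the other two intervals $|Z|\ge c$ off $K$. On $K$, the horizontal speed is at least $cr$, and the vertical velocity is $-1$ for $r\le1/4$. This completes (d). □

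The next lemma is a version of the noisy counting bounds in [7, 8]. We need it for Gaussian observations that involve several bits at once.

**LEMMA 2:** Let $U\subset[M]$ be unknown. At each of finitely many steps, a procedure chooses a set $J_t\subset[M]$ with $|J_t|\le C$ and a vector-valued function of $U\cap J_t$ bounded in norm by $\gamma/2$. It observes the value with standard Gaussian noise. Suppose that always
$$\gamma^2\sum_t|J_t|\le\eta^2M\log M/16.$$
Let $M/4\le k\le3M/4$. Then the laws of the observations for a uniform $k$-set and a uniform $(k+1)$-set have total variation distance at most $\eta+o(1)$, uniformly as $M\to\infty$.

**PROOF:** Generate the observations from a uniform $k$-set $U$. For $i\notin U$, let $\Lambda_i$ be the likelihood ratio of $U\cup\{i\}$ to $U$. Put
$$t_{ij}=\gamma^2\#\{t:i,j\in J_t\},\qquad\lambda=\tfrac12\log M,\qquad W=\frac1{M-k}\sum_{i\notin U}\Lambda_i1\{t_{ii}\le\lambda\}.$$
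Under the alternative, the added element is uniform in the $(k+1)$-set, even given that set and the observations. Markov's inequality then gives $EW\ge1-\eta^2/2$.

Let $\Delta_{t,i}$ be the change in the $t$th mean caused by adding $i$. The product $\Lambda_i\Lambda_j$ equals the mean-one Gaussian exponential martingale for $\Delta_{t,i}+\Delta_{t,j}$, multiplied by $\exp\sum_t\langle\Delta_{t,i},\Delta_{t,j}\rangle\le e^{t_{ij}}$. Hence, also for $i=j$,
$$E[\Lambda_i\Lambda_j;\ t_{ij}\le x]\le e^x.$$

Put $\zeta=M^{-1/4}$. Pairs with $t_{ij}\le\zeta$ contribute at most $e^\zeta$ to $EW^2$. If $t_{ii}\le\lambda$, then at most $C\lambda/\zeta$ indices $j$ have $t_{ij}>\zeta$. Using $2\Lambda_i\Lambda_j\le\Lambda_i^2+\Lambda_j^2$ for these pairs, we get
$$EW^2\le e^\zeta+\frac{C\lambda e^\lambda}{\zeta(M-k)}=1+o(1).$$
Thus $E(W-1)^2\le\eta^2+o(1)$. The likelihood ratio for the pair consisting of $U$ and the observations is at least $W$. The distance is therefore at most $E(1-W)_+\le\eta+o(1)$. □

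### D. Proof of Theorem 2(ii)

Take $m=\lfloor c\epsilon^{-1/\beta}\rfloor$. Given a route, rescale the cube of Lemma 1 to $D$, and let $h$ be $2\epsilon/c_0$ times $\psi$ at the corresponding point. For small $c$, A4 and A5 hold. Any point with $|h|\le\epsilon$ locates the end of the route to within $C_0$ lattice units. We show that it is costly even to decide on which side of the cube the route ends.

**Step 1: Wiring.** Any permutation of $[r]^{d-1}$ can be realized by disjoint paths in three lanes, across a block with this cross-section and length at least $2dr$. We recall the classical three-stage argument [3].

König's edge-coloring theorem factors a permutation of a product $A\times B$ into permutations that change only $A$, only $B$, and only $A$. By induction we obtain $2d-3$ factors, each changing a single coordinate. Each factor takes $r$ layers. The path whose coordinate is $j$ advances to layer $j$ in the first lane, moves sideways in the second, and finishes in the third.

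Set
$$\Delta=1000,\quad r=\Delta\lfloor m^{1/(2d)}\rfloor,\quad\ell=\lfloor m/(6dr)\rfloor,\quad b=r^{d-1},\quad M=b/\Delta,\quad V=\ell^{d-1}.$$
Then

$$VM\asymp m^{d-1},\qquad\log M\asymp\log m,\qquad M\log M=o(\ell).\tag{12}$$

Divide $[6dr\ell]\times[r\ell]^{d-1}$ into left, middle and right zones of equal length. Each outer zone consists of $V$ *columns* of cross-section $[r]^{d-1}$. Each column consists of $\ell$ *boxes* of length $2dr$.

Fix a $\Delta$-regular bipartite multigraph between the left and right columns with this property, where $\kappa=1/(2e^3\Delta^2)$:

$$\text{every set of }s\text{ columns, }1\le s\le\kappa V,\text{ spans fewer than }2s\text{ edges.}\tag{13}$$

Such a graph exists. For a union of $\Delta$ independent uniform matchings, the failure probability is at most
$$\sum_{1\le s\le\kappa V}\binom{2V}{s}\binom{\Delta s}{2s}(s/V)^{2s}\le\sum_{s\ge1}4^{-s}<1.$$

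Realize each edge by a *bundle* of $M$ fixed paths, called *wires*, across the middle zone in lanes 1–3. Give each box an independent uniform permutation, also realized in lanes 1–3. This extends every wire to both ends of the region.

Choose a wire $I$ uniformly. Include each other wire independently in a set $S$ with probability $1/2$. Order $S$ uniformly at random, and put $I$ last. The route goes in lane 7 to the left end of the first wire, and then traverses the chosen wires in order from left to right. It returns from each right end to the next left end in lanes 4–6. For this purpose the partial matching of ends is completed and routed by a fixed rule. We call these connecting parts the *return wiring*.

Let $e$ be the bundle of $I$, and let $z,z'$ be its left and right columns. Choose boxes $\mathcal B$ in $z$ and $\mathcal B'$ in $z'$ uniformly and independently. Under the *left hypothesis*, the route stops when $I$ enters $\mathcal B$. Under the *right hypothesis*, it stops when $I$ enters $\mathcal B'$.

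**Step 2: Marking columns.** The *territory* of a column consists of its boxes and the middle-zone paths of its wires. "Near" will mean within distance $C_0+1$. A query is near at most $C$ territories, at most $C$ wires, and at most two boxes of any one column.

For a small constant $c_1$, put
$$q=\lfloor c_1\gamma^{-2}M\log M\rfloor\ \text{ if }\sigma>0,\qquad q=\lfloor c_1M\rfloor\ \text{ if }\sigma=0.$$
By (12) and (F1), it suffices to rule out $n\le c_2V(q+1)$ for a small constant $c_2$.

After each query is chosen, and before it is answered, mark every column whose territory has had more than $q$ queries near it. Then repeatedly mark any column with at least three edges to marked columns. Closures of this kind are familiar from proof complexity [2].

At most $\kappa V/6$ columns are marked by the first rule, if $c_2$ is small. Suppose $s\le\kappa V$ columns are marked, $j$ of them by the second rule. Then (13) gives $3j<2s$, so $s<3(s-j)\le\kappa V/2$. Since columns are added one at a time, the marked set always has size below $\kappa V/2$.

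Order the columns by the time of their marking. A newly marked column has at most two edges to columns marked at previous times. By (13), every nonempty set of marked columns contains one of degree at most three within that set. So we can order the columns marked at the same time in such a way that each has at most three edges to earlier ones among them. Marked columns precede unmarked ones. Thus *every column has at most five edges to columns that precede it.*

**Step 3: A stopped experiment.** We use a symmetric stopping argument in the spirit of [1]. Stop before answering the first query at which $z$ or $z'$ becomes marked, or at which the number of queries near one of $\mathcal B,\mathcal B'$ exceeds $v$. The *record* consists of $e,\mathcal B,\mathcal B'$ and the observations up to the stop. Let $P_L,P_R$ be its laws under the two hypotheses.

Let $E_R$ be the event that a stop occurs at which $z'$ precedes $z$, or the count for $\mathcal B'$ exceeds $v$. Define $E_L$ symmetrically. Every stop belongs to $E_L\cup E_R$.

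To *erase* a box means to answer all queries near it with noise alone. By (F2), erasing one or both of $\mathcal B,\mathcal B'$ changes the law of the record by at most $\eta$ in total variation. We claim that

$$P_L[E_R]\le15/\Delta+\eta+o(1),\qquad P_R[E_L]\le15/\Delta+\eta+o(1).\tag{14}$$

Under the left hypothesis, erase $\mathcal B$. Condition on $\mathcal B$, $S$, the return wiring, and all box permutations except that of $\mathcal B$. These data determine the route outside $\mathcal B$, since the outer part of column $z$ can be traced inward from the return wiring. Together with the noise, they therefore determine the entire unstopped run.

Given these data, $I$ is uniform among the wires of $z$ that are not in $S$. Indeed, two such wires can be interchanged by composing the permutation of $\mathcal B$ with a transposition.

Under the right hypothesis, erase $\mathcal B'$. Condition on $\mathcal B'$, $S\cup\{I\}$, the return wiring, and all the other box permutations. Again these data determine the route outside the erased box. It consists of an initial piece and $k$ pieces that leave the box and return to it, where $k$ is the number of wires of $z'$ in $S$.

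Each ordering of these $k$ pieces corresponds to one choice of $I$ and of the order of $S$, and to $(b-k)!$ permutations of the box. All these choices have equal probability. Thus, if $k\ge1$, the wire $I$ is uniform among the $k$ wires on which those pieces end.

In either case there are at least $b/3$ candidates for $I$, with probability $1-o(1)$. At most $5M$ of them lead to a column that precedes the column of the erased box. This accounts for the term $15/\Delta$ in (14).

It remains to bound the box count. Under the left hypothesis, suppose the count for $\mathcal B'$ exceeds $v$ at the stop. The responsible queries are among the first $q+1$ queries near the territory of $z'$. At most $2(q+1)/(v+1)=o(\ell)$ boxes of $z'$ are near more than $v$ of those queries. Given $z'$ and the unstopped run, $\mathcal B'$ is uniform among $\ell$ boxes. This event therefore has probability $o(1)$. The right hypothesis is treated identically, which proves (14).

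**Step 4: Comparing the hypotheses.** Erase both boxes. Condition on $e,\mathcal B,\mathcal B'$, the other box permutations, the return wiring, $S\setminus e$ and $k=|S\cap e|$. These data have the same law under both hypotheses, and $M/4\le k\le3M/4$ with probability $1-o(1)$.

Outside the erased boxes, the only remaining unknown is the set $U$ of wires of $e$ that the route uses between the boxes. It is $S\cap e$ under the left hypothesis and $(S\cap e)\cup\{I\}$ under the right one.

Permuting the wires of $e$, with compensating changes in the two erased boxes, preserves both the probability measure and the conditioning data. So $U$ is a uniform $k$-set in the first case and a uniform $(k+1)$-set in the second.

At most $2q$ answered queries depend on $U$, and each depends on at most $C$ wires. For $\sigma>0$ and small $c_1$, Lemma 2 bounds the distance between the two erased records by $\eta+o(1)$.

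For $\sigma=0$, couple the two sets by adding a uniform new element to the $k$-set. The run examines that element with probability at most $2Cq/(M-k)\le\eta$, so the same bound holds.

Undoing the erasures gives $\|P_L-P_R\|_{TV}\le3\eta+o(1)$. Let $F$ be the event that there is no stop and the procedure reports the left side. Then
$$\begin{aligned}P[\text{reports left}\mid\text{left}]&\le P_L[E_R]+P_L[E_L\cup F]\\&\le P_L[E_R]+P_R[E_L]+P_R[F]+3\eta+o(1)\\&\le P[\text{reports left}\mid\text{right}]+30/\Delta+5\eta+o(1).\end{aligned}$$
The last three terms total $0.08+o(1)$. Success probability $0.65$ under both hypotheses requires a difference of at least $0.3$. This contradiction proves the theorem. □
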